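# Mixed Membership Estimation for Networks with an Unknown Link Function

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Degree-Corrected Mixed Membership (DCMM) model takes the probability of an edge to be exactly $\theta_i\theta_j\,\pi_i'P\pi_j$, and spectral methods for estimating the membership vectors $\pi_i$ depend on this bilinear form. We study networks in which the probability is an unknown increasing function of that quantity. The expected adjacency matrix can then have full rank, and Mixed-SCORE can be biased even without noise. We show that the memberships can still be estimated in polynomial time, at the rate available when the link is known.

We assume that the number of communities is fixed, that $P$ is positive and well conditioned, that the elasticity of the link is bounded above and below, and that a typical degree is at least a constant multiple of $\log n$. The pairs $(\theta_i,\pi_i)$ are i.i.d. from a law with a positive density component and a positive fraction of pure nodes. Severe degree heterogeneity is allowed, and the link need not be differentiable. The error bound has no logarithmic factor. Under further conditions, chiefly that hubs do not dominate the degrees, it matches a lower bound for an oracle that knows the link. The key step is a rigidity theorem: a rank-$K$ matrix that is close to an increasing bi-Lipschitz transform of the DCMM matrix, on the nodes of typical degree, is comparably close to a multiple of that matrix.

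## 1 Introduction

Many binary networks in economics are derived from other data. Two countries are joined if their trade is large enough, two authors if they share enough papers, and two agents if the surplus from a relationship exceeds a random cost. In each case a latent affinity passes through a mechanism that the analyst does not know.

Statistical models of community structure fix this mechanism in advance. In the DCMM model of Jin, Ke and Luo (2017), node $i$ has a degree parameter $\theta_i>0$ and a probability vector $\pi_i\in\mathbb R^K$, and an edge appears with probability $\Omega_{ij}=\theta_i\theta_j\,\pi_i'P\pi_j$. Since $\Omega$ has rank $K$, ratios of its eigenvectors lie in a simplex. Their Mixed-SCORE algorithm reads the memberships from this simplex.

The substantive content of the model is that pairs with larger $\Omega_{ij}$ are more likely to be linked. This suggests the model

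$$\mathbb P(A_{ij}=1)=g(\theta_i\theta_j\,\pi_i'P\pi_j),\qquad g\text{ increasing and unknown}.\tag{1.1}$$

Neither the function $g$ nor its argument is observed. We ask whether the memberships are still determined by the network, how accurately they can be estimated, and whether this can be done in polynomial time.

### 1.1 A motivating example: Two political camps

Jin, Ke and Luo model political blogs by $\Omega_{ij}=\theta_i\theta_j(\alpha+\beta p_ip_j)$, where $p_i\in[-1,1]$ is the orientation of blog $i$. Take $0<\beta<\alpha$. Suppose a link is recorded when $\Omega_{ij}\epsilon_{ij}$ exceeds a high threshold, where the shocks $\epsilon_{ij}$ are independent Pareto variables of index 2. Then (1.1) holds with $g(t)\propto t^2$.

Let $p_i$ be symmetric, independent of $\theta_i$, and have atoms at $\pm1$. The two leading eigenfunctions of the edge-probability kernel are $\theta^2(1+cp^2)$ and $\theta^2p$, for some $c\in(0,1)$. The noise-free version of Mixed-SCORE therefore returns $(1+c)p/(1+cp^2)$ in place of $p$. Every moderately partisan blog is reported as more extreme than it is, however large the network. The analyst cannot undo this by a known transformation, because the distortion depends on the law of the shocks.

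### 1.2 Main results and contributions

Scale the $\theta_i$ so that typical values are of order one, and let $g$ carry the sparsity. Write $d=ng(1)$ and $d_i=ng(\theta_i)$. Up to constants, $d_i$ is the expected number of typical nodes adjacent to node $i$.

We propose an algorithm, Link-Free SCORE, and analyze it under Assumptions 1–4 of Section 3. These require fixed $K$, a positive and well-conditioned $P$, i.i.d. node parameters with a density component and a positive fraction of pure nodes, a link of bounded elasticity, and $d\ge C\log n$. The algorithm runs in polynomial time and, up to relabeling the communities, satisfies

$$\mathbb E\Big[\frac1n\sum_{i=1}^n\|\hat\pi_i-\pi_i\|^2\Big]\le C\,\mathbb E\min\{1,\,1/d_1\}.\tag{1.2}$$

Under three further conditions, stated in Theorem 3.4, no estimator has a smaller order of risk. This remains true if the estimator is given $g$, $P$ and every $\theta_i$. In this setting, not knowing the link costs only a constant factor.

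Mixed membership estimation goes back to Airoldi et al. (2008). Its sharp theory has been developed for the identity link. This includes the upper bounds of Jin, Ke and Luo (2017) and Mao, Sarkar and Chakrabarti (2021), the lower bounds of Jin and Ke (2017) and Jiang and Fan (2024), and the multilayer results of Park and Arroyo (2026). Ke and Wang (2022) found the optimal rate under severe degree heterogeneity, up to a logarithmic factor. Ma, Ma and Yuan (2020) fit latent space models with a known logistic link.

For unknown links, earlier results are of a different kind:

- Chatterjee (2015) estimates the edge probabilities, without recovering the latent bilinear structure.
- Araya and De Castro (2019) recover latent inner products when the positions are uniform on a sphere, where symmetry makes the coordinates eigenfunctions for every link.
- Gao (2020) studies identification with additive degree effects and observed homophily covariates.
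- Ordinal embedding (Arias-Castro, 2017) recovers points from noiseless comparisons of distances.

The closest work is Ganti, Balzano and Willett (2015), on completing a monotone transform of a low-rank matrix. Our iteration is a variant of theirs. Their error bound concerns the transformed matrix after one iteration. We prove geometric convergence to the underlying low-rank matrix, down to the noise level. As far as we know, (1.2) is the first optimal rate for memberships under an unknown link.

The main new ingredient is a finite-sample rigidity theorem (Theorem 3.1). We combine it with three existing ideas: the difference method for functional equations (Aczél, 1966), the calibration inequality behind the Isotron (Kalai and Sastry, 2009; Kakade et al., 2011), and the reweighting of regressors toward spherical symmetry (Brillinger, 1983; Cook and Nachtsheim, 1994).

### 1.3 Applications in network econometrics

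**Example 1** (*Link formation with unknown shocks*). Suppose $i$ and $j$ link when $c_i+c_j+\beta\log(\pi_i'P\pi_j)\ge\epsilon_{ij}$, where $\beta>0$ and the shocks are i.i.d. with distribution function $\Phi$. This resembles the model of Graham (2017), except that the homophily is latent and $\Phi$ is unknown. It is (1.1) with $g(t)=\Phi(c_0+\beta\log t)$. Our condition on the link says that $\beta\Phi'/\Phi$ is bounded above and below on the relevant range.

**Example 2** (*Gravity*). In their Example 3, Jin, Ke and Luo propose Poisson flows whose mean, without observed covariates, is $e^{c_i+c_j}(\pi_i'P\pi_j)^\beta$. The network of positive flows follows (1.1) with $g(t)=1-\exp(-\rho t^\beta)$. When the means are bounded, this link satisfies our condition for every fixed $\beta>0$.

## 2 A link-free method for network membership estimation

### 2.1 The model

Let $K\ge2$, and let $P\in\mathbb R^{K\times K}$ be symmetric and nonsingular, with positive entries and unit diagonal. Put $x_i=\theta_i\pi_i$, so that $\theta_i=\|x_i\|_1$ and $\Omega_{ij}=x_i'Px_j$. Node $i$ is *pure* if $\pi_i$ is a standard basis vector $e_k$.

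The $x_i$ are i.i.d. from an unknown law $\nu$. Given them, $A$ is symmetric with zero diagonal, and its upper triangle consists of independent Bernoulli variables with means $g(\Omega_{ij})$. All of $\nu$, $P$ and $g$ may depend on $n$.

Fix $0\le a<1<b\le\infty$. Define the truncated cone

$$\mathcal X=\{x\in[0,\infty)^K\setminus\{0\}:\ a\le\|x\|_1\le b\},$$

and let $\mathcal U$ be its interior. Write $y_*=\mathbf 1_K/K$. Scalar functions act on matrices entry by entry.

### 2.2 The oracle case

We first suppose that the edge probabilities are known for every pair of positions in $\mathcal X$. No regularity of the link is needed here.

**Proposition 2.1** (Identifiability). *Let $P$ and $\tilde P$ be as above, and let $g$ and $\tilde g$ be strictly increasing. Let $x\mapsto\tilde x$ be any map from $\mathcal X$ to $[0,\infty)^K\setminus\{0\}$ whose image meets every coordinate axis. If $g(x'Py)=\tilde g(\tilde x'\tilde P\tilde y)$ for all $x,y\in\mathcal X$, then $\tilde x=cOx$ and $\tilde P=OPO'$ for a constant $c>0$ and a permutation matrix $O$.*

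The reason is that any $K+1$ rows of a rank-$K$ matrix are linearly dependent. This gives a functional equation for $\tilde g^{-1}\circ g$, whose only solutions are affine.

**Remark 1** (*Degree variation helps*). The freedom to vary $\theta$ at a given $\pi$ cannot simply be dropped. Let $K=2$ and $P_{12}=\cos\phi_0$. Restrict the nodes to the curve

$$x(\phi)=\big(\sin(\phi_0-\phi),\ \sin\phi\big)'/\sin\phi_0,\qquad 0\le\phi\le\phi_0.$$

Then $\Omega_{ij}=\cos(\phi_i-\phi_j)$. Halving all the angles, including $\phi_0$, changes the memberships. The law of the network is unchanged if $g(t)$ is replaced by $g(2t^2-1)$.

A second observation handles nodes of very high or very low degree. If $U$ is uniform on the unit ball of $\mathbb R^K$ and $\|v\|=1$, symmetry gives

$$\mathbb E[Uf(v'U)]=\kappa_f\,v,\qquad \kappa_f=\mathbb E[U_1f(U_1)].\tag{2.1}$$

Suppose that some nodes with known positions are weighted so that they look uniform on a ball. By (2.1), the weighted sum of the centered positions of the neighbors of node $i$ points, on average, in the direction $P\pi_i$. The link and $\theta_i$ affect only the length of this vector, so normalizing it removes both.

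### 2.3 The Link-Free SCORE algorithm

The algorithm uses three tuning constants $\Lambda$, $M$ and $q$. Let $\mathcal G$ be the set of functions on $\mathbb R$ whose difference quotients all lie in $[1/M,M]$. Let $[Z]$ be the matrix $Z$ with its entries clipped to $[0,M]$. For symmetric $Z$, let $\mathcal T_k(Z)$ keep the $k$ eigenvalues of largest magnitude. For matrices indexed by a set $S$ of $m$ nodes, write $\|Z\|_S=\|Z\|_F/m$, with inner product $\langle\cdot,\cdot\rangle_S$.

Split the nodes into halves $H_1$ and $H_2$, and split $H_1$ into halves $I_0$ and $I$.

- *Screening step.* For $i\in I$, let $\deg_i=\sum_{j\in I_0}A_{ij}$. The *core* $S$ consists of the $i\in I$ for which $\deg_i$ is within a factor $\Lambda$ of the median. Let $m=|S|$, let $\hat\rho$ be the average entry of the submatrix $A_S$, and put $Y=A_S/\hat\rho$.

- *Linearization step.* Let $\hat F=[\mathcal T_q(Y)]$. Take a finite $1/q$-net of $\{h\in\mathcal G:|h(0)|\le M\}$ in the supremum norm on $[0,M]$. Choose $\hat h$ in this net to minimize $\|h(\hat F)-\mathcal T_K(h(\hat F))\|_S$, and start from $Z=\mathcal T_K(\hat h(\hat F))$. Repeat the following update $\lceil\log^2n\rceil$ times:
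$$\hat f=\operatorname*{argmin}_{f\in\mathcal G}\|Y-f([Z])\|_S,\qquad Z\leftarrow\mathcal T_K\Big([Z]+\frac{Y-\hat f([Z])}{M}\Big).\tag{2.2}$$
Rescale to $\|Z\|_S=1$ at the start and after each update.

- *SCORE and vertex hunting step.* Let $\hat\xi_1,\dots,\hat\xi_K$ be the leading eigenvectors of $Z$. As in Jin (2015), form $\hat r_i=(\hat\xi_2(i),\dots,\hat\xi_K(i))'/\hat\xi_1(i)$, with coordinates clipped to $[-M,M]$. For each $u$ in a $1/M$-net of unit directions, average the $\lceil m/M\rceil$ points with the largest $u'\hat r_i$. Select the $K$ averages that span the largest volume, and let $N_1,\dots,N_K$ be the corresponding node sets. Let $Q$ have columns $\mathbf 1_{N_k}/|N_k|$, and set
$$\hat D=\operatorname{diag}(Q'ZQ)^{1/2},\qquad \hat P=\hat D^{-1}Q'ZQ\hat D^{-1},\qquad \hat X=ZQ\hat D^{-1}\hat P^{-1}.$$

- *Reweighting step.* Let $\hat x_j'$ be the rows of $\hat X$. For $s\in n^{-1}\mathbb Z\cap[1/M,M]$, put $z_j=M(\hat x_j/s-y_*)$. Consider weights $0\le\omega_j\le q/m$ that vanish when $\|z_j\|>2$. Choose $(s,\omega)$ to minimize, up to $O(1/n)$,
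$$\operatorname{disc}(s,\omega)=\sup_{\|v\|=1}\ \sup_f\Big\|\sum_{j\in S}\omega_jz_jf(v'z_j)-\mathbb E[Uf(v'U)]\Big\|_\infty,\tag{2.3}$$
where $f$ ranges over the 1-Lipschitz functions from $[-2,2]$ to $[-1,1]$.

- *Membership reconstruction step.* For $i\in H_2$, compute $y_i=\sum_{j\in S}A_{ij}\omega_jz_j$. Let $\hat\pi_i$ be the positive part of $\hat P^{-1}y_i$, rescaled to sum to one.

Then exchange $H_1$ and $H_2$ to estimate the remaining nodes. Label $k$ of the second run is matched to the largest coordinate of the average first-run estimate over the second run's set $N_k$. If an operation is undefined, the affected estimates are set to $y_*$.

The fit in (2.2) is a convex quadratic program. In (2.3), restrict $v$ to a $1/n$-net and $f$ to piecewise linear functions with knots in $n^{-1}\mathbb Z$. This changes the objective by $O(1/n)$. Dualizing the supremum over $f$ then gives, for each $s$, a linear program of size $n^{O(K)}$. The nets in the other steps do not grow with $n$. The algorithm therefore runs in polynomial time for fixed $K$.

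## 3 Theoretical properties

We use the following conditions, in which $L\ge2$ is a constant.

**Assumption 1.** $K$ is fixed, the entries of $P$ lie in $[1/L,L]$, and $\|P^{-1}\|\le L$.

**Assumption 2.** The law $\nu$ is supported on $\mathcal X$. There are a fixed continuous function $w>0$ on $\mathcal U$ and a sequence $b_n\to b$ such that $\nu(dx)\ge w(x)\,dx$ on $\mathcal U\cap\{\|x\|_1\le b_n\}$. Moreover,

$$\nu(1/L\le\theta\le L)\ge2/3,\qquad \nu(\pi=e_k,\ 1/L\le\theta\le L)\ge1/L\quad\text{for each }k.$$

There is no upper bound or smoothness condition on $\nu$. Taking $a=0$ or $b=\infty$ allows severe degree heterogeneity. For example, $\theta$ may have a Gamma, log-normal or Pareto law truncated at $b_n$, and $\pi$ may be an independent mixture of pure vectors and a Dirichlet law.

**Assumption 3.** For all $t>0$ and $s\ge1$, $\ s^{1/L}\le g(st)/g(t)\le s^L$. Also, $g(x'Py)\le1$ for all $x,y$ in the support of $\nu$.

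For differentiable $g$, the first part says that the elasticity $tg'(t)/g(t)$ lies in $[1/L,L]$. It needs to be checked only on an interval containing the possible values of $\Omega_{ij}$, since $g$ can be extended by a multiple of $t$ on each side.

**Assumption 4.** $d=ng(1)\ge C_0\log n$ for a sufficiently large constant $C_0$.

Throughout, $\Lambda$, $M$ and $q$ are chosen large enough, in that order, depending only on $(K,L,a,b,w)$. The constants $c$, $C$ and $C_0$ depend only on these quantities, and $n$ is sufficiently large.

### 3.1 Rigidity of the DCMM matrix

Proposition 2.1 concerns a continuum of nodes and exact equality. For estimation we need a version for finitely many nodes that loses no power of the error.

**Theorem 3.1** (Rigidity). *Suppose Assumptions 1–4 hold, and fix $M_1\ge1$. With probability $1-O(n^{-2})$, the following is true for every symmetric $Z$ of rank at most $K$ and every $h$ with difference quotients in $[1/M_1,M_1]$. If*

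$$e:=\|Z-h(\Omega_S)\|_S+n^{-1/2}\le c,$$

*then $\|Z-\alpha\Omega_S\|_S\le Ce$ for some $\alpha\in[1/M_1,M_1]$. Here $c$ and $C$ may depend on $M_1$, but not on $q$.*

### 3.2 Rates of Link-Free SCORE

Let $\bar\Omega=\Omega_S/\|\Omega_S\|_S$. The linearization step recovers this matrix at the rate that principal component analysis attains under the identity link.

**Theorem 3.2** (Removal of the link). *Under Assumptions 1–4, with probability $1-O(n^{-2})$, the final iterate satisfies $\|Z-\bar\Omega\|_S\le Cd^{-1/2}$. On the same event, after relabeling the communities,*

$$\|\hat P-P\|\le Cd^{-1/2},\qquad \frac1m\sum_{j\in S}\big\|\hat x_j-\|\Omega_S\|_S^{-1/2}x_j\big\|^2\le\frac Cd.$$

For $p\in\{1,2\}$, define

$$\mathcal L_p=\min_O\frac1n\sum_{i=1}^n\|O\hat\pi_i-\pi_i\|^p,\qquad err_{n,p}=\mathbb E\min\{1,\,d_1^{-p/2}\},$$

where $O$ ranges over permutation matrices and $d_i=ng(\theta_i)$.

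**Theorem 3.3** (Error of Link-Free SCORE). *Under Assumptions 1–4, there are an event $\mathcal E$ with $\mathbb P(\mathcal E)\ge1-C/d$ and a random permutation matrix $O$ such that, for every $i$,*

$$\mathbb E\big[\|O\hat\pi_i-\pi_i\|^2\,1_{\mathcal E}\ \big|\ x_i\big]\le C\min\Big\{1,\ \frac1d+\frac1{d_i}\Big\}.$$

*Consequently, $\mathbb E\mathcal L_p\le C\,err_{n,p}$ for $p=1,2$.*

### 3.3 A matching lower bound

**Theorem 3.4** (Oracle lower bound). *Suppose Assumptions 1–3 hold. Suppose also that, for a constant $L'$:*

*(a) all edge probabilities are at most $1-1/L'$;*

*(b) $\mathbb E\,g(t\theta_1)\le L'g(t)$ for all $t>0$;*

*(c) given $\theta$, the law of $\pi$ dominates $1/L'$ times the uniform law on a fixed ball in the probability simplex.*

*Then every estimator satisfies $\mathbb E\mathcal L_p\ge c'\,err_{n,p}$ for $p=1,2$, where $c'>0$ depends only on $K$, $L$, $L'$ and the ball. This holds even if $\hat\pi_i$ may use $g$, $P$, $\nu$, all degree parameters, and all $\pi_j$ with $j\ne i$.*

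Condition (b) says that hubs do not dominate the degrees, so that $d_i$ is the order of the expected degree of node $i$. For $g(t)=\rho t^\beta$, it reads $\mathbb E\theta_1^\beta\le L'$.

**Remark 2** (*Rate optimality*). The lower bound holds for each triple $(g,P,\nu)$ satisfying its conditions. Under Assumption 4, Link-Free SCORE is therefore within a constant factor of the oracle at every such triple. When the $\theta_i$ are all of the same order, the mean squared error is of order $1/d$.

**Remark 3** (*Comparison with the identity link*). For $g(t)=\rho t$, we have $err_{n,1}=\mathbb E\min\{1,(d\theta_1)^{-1/2}\}$. For fixed $K$, well-conditioned $P$ and $\mathbb E\theta_1\asymp1$, this is the rate of Ke and Wang (2022), without the factor $\sqrt{\log n}$ in their upper bound. Their theorem is broader in other respects. It permits growing $K$, weak signals, non-random node parameters, and a single pure node per community.

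## 4 Discussion

The simplex of Jin, Ke and Luo is derived from a bilinear formula for the edge probabilities. Under our assumptions, the memberships it encodes can be recovered at the same rate when that formula holds only up to an unknown increasing transformation. The variation in degrees, usually treated as a nuisance, helps to identify the transformation.

Several questions remain. We have not treated growing $K$, nearly singular $P$, bounded degrees, or equal degree parameters. Links that are flat or jump, such as a noiseless threshold, are excluded from the rate theorems. The tuning constants are not optimized, and the starting net has constant but very large size. We make no claim about numerical performance, and a cheaper initialization would be useful in practice.

## Appendix A. Identifiability

We write $B(y,R)$ for a Euclidean ball and $\lambda B$ for the concentric ball with $\lambda$ times the radius of $B$.

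Let $\ell_0,\dots,\ell_K\in\mathbb R^K$ be such that any $K$ of them are linearly independent, and let $f(y)=\sum_{k=0}^Kf_k(\ell_k'y)$. Choose $u_1,u_2$ with $\ell_0'u_1=\ell_0'u_2=1$, where $u_1$ is orthogonal to $\ell_1,\dots,\ell_{K-1}$ and $u_2$ is orthogonal to $\ell_2,\dots,\ell_K$. Since $K\ge2$, every term with $k\ge1$ is constant along $u_1$ or along $u_2$. Hence, with $t=\ell_0'y$,

$$f(y+su_1+su_2)-f(y+su_1)-f(y+su_2)+f(y)=f_0(t+2s)-2f_0(t+s)+f_0(t).\tag{A.1}$$

The same argument isolates each of the other $f_k$.

*Proof of Proposition 2.1.* The set $T^\circ=\{x'Py:x,y\in\mathcal U\}$ is an open interval. The function $h=\tilde g^{-1}\circ g$ is strictly increasing on it, and $h(x'Py)=\tilde x'\tilde P\tilde y$.

Fix $t=x_0'Py_0$ with $x_0,y_0\in\mathcal U$. Choose $p_0,\dots,p_K\in\mathcal U$ on the hyperplane $\{x:x'Py_0=t\}$ so that any $K$ of them are linearly independent. The $K+1$ vectors $\tilde p_k$ are dependent. So there is a nonzero vector $(c_k)$ with $\sum_kc_kh(p_k'Py)=0$ for all $y\in\mathcal U$. Apply (A.1) to an index with $c_k\neq0$. The second differences of $h$ vanish near $t$, and as $h$ is monotone, it is affine near $t$. Thus $h(t)=\alpha t+\beta$ on $T^\circ$, with $\alpha>0$. If $\beta\ne0$, the kernel $\alpha x'Py+\beta$ has rank $K+1$ on $\mathcal U$. Therefore $\beta=0$.

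For $x\in\mathcal X$, the set $\{x'Py:y\in\mathcal U\}$ is open and lies in the closure of $T^\circ$, so it lies in $T^\circ$. Hence $\tilde x'\tilde P\tilde y=\alpha x'Py$ for $x\in\mathcal X$ and $y\in\mathcal U$. Letting $y$ run through a basis gives $\tilde x=Gx$ for an invertible $G$ with $G'\tilde PG=\alpha P$. Both $\mathcal X$ and its image meet every axis, so $G$ and $G^{-1}$ are nonnegative. Thus $G$ is a permutation matrix times a positive diagonal matrix. The unit diagonals of $P$ and $\tilde P$ force the diagonal factor to be $\sqrt\alpha I_K$. ∎

## Appendix B. The core

From now on Assumptions 1–4 hold, and "with high probability" means with probability $1-O(n^{-2})$.

### B.1 Screening

**Lemma B.1.** *With high probability, there are numbers $a\le u<1<v\le b$ with $|\log u|,\log v\in[c,C]$ such that:*

- *every $i\in S$ has $\theta_i\in[u,v]$;*
- *$S$ contains every $i\in I$ with $\theta_i\in[u^{4/5},v^{4/5}]\cup[1/L,L]$;*
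- *$S$ contains at least $cn$ pure nodes of each community.*

*Proof.* Let $D(\theta)=\sum_{j\in I_0}g(\theta\theta_j)$. It inherits the growth bounds in Assumption 3. Given the positions, $\deg_i$ has a mean $\mu_i\in[D(\theta_i/L),D(L\theta_i)]$.

By Chernoff's inequality, with high probability $|\deg_i-\mu_i|\le\mu_i/2+C\log n$ for all $i\in I$, and at least 60% of the nodes in each of $I_0$ and $I$ have $\theta\in[1/L,L]$. Hence $D(1)\ge cd$, and the median degree is of order $D(1)$. These constants do not depend on $\Lambda$.

Define $\theta_\pm$ by $D(\theta_\pm)=\Lambda^{\pm1}D(1)$. Both $\theta_+$ and $1/\theta_-$ lie in $[\Lambda^{1/L},\Lambda^L]$. When $C_0$ is large, the term $C\log n$ is a small fraction of the lower screening threshold. The growth bounds then give a constant $C_1$, independent of $\Lambda$, such that

$$\{i\in I:C_1\theta_-\le\theta_i\le\theta_+/C_1\}\subset S\subset\{i\in I:\theta_-/C_1\le\theta_i\le C_1\theta_+\}.$$

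Take $u=\max\{a,\theta_-/C_1\}$ and $v=\min\{b,C_1\theta_+\}$. For large $\Lambda$ we have $\max\{L,(C_1\theta_+)^{4/5}\}\le\theta_+/C_1$, and likewise at the lower end. This proves the first two claims. The third follows from Assumption 2 and Chernoff's inequality. ∎

### B.2 Regular nodes

For a small constant $\sigma>0$, define

$$\mathcal X_0=\{\theta\pi:\ \min_k\pi(k)\ge\sigma,\ u^{3/5}\le\theta\le v^{3/5}\},\qquad T=\{x'Py:x,y\in\mathcal X_0\}.$$

The set $\mathcal X_0$ is connected and contains $y_*$. So $T$ is a subinterval of $[c,C]$, and its length is at least $c$.

Let $\mathcal K\subset\mathcal U$ be a fixed compact set containing $\{\theta\pi:\min_k\pi(k)\ge\sigma/2,\ u^{4/5}\le\theta\le v^{4/5}\}$ for all $(u,v)$ allowed by Lemma B.1. For large $n$, $\nu$ dominates $w_0$ times Lebesgue measure on $\mathcal K$, for a constant $w_0>0$. Write $\nu$ as the sum of this measure and a remainder. After enlarging the probability space, call $i\in I$ *regular* if $x_i$ was drawn from the first component.

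If $\sigma$, and then a constant $r>0$, are small enough, two facts hold on the event of Lemma B.1.

**(G1)** Every ball of radius $r$ centered in $\mathcal X_0$ lies in $\mathcal K$, and its regular nodes belong to $S$.

**(G2)** $x_i'Py\in T$ for all $i\in S$ and $y\in B(y_*,r)$.

Fact (G1) follows from the margin between the exponents $3/5$ and $4/5$. For (G2), put $\pi^\circ=(1-K\sigma)\pi_i+\sigma\mathbf 1_K$ and define $\tau$ by $x_i'Py=\tau\,(\pi^\circ)'Py_*$. Then $|\log(\tau/\theta_i)|\le C(\sigma+r)$, so $\sqrt\tau\in[u^{3/5},v^{3/5}]$. Thus $\sqrt\tau\pi^\circ$ and $\sqrt\tau y_*$ both lie in $\mathcal X_0$.

For a ball $B\subset\mathcal K$, let $\|f\|_{n,B}^2=|I|^{-1}\sum f(x_j)^2$, where the sum is over the regular nodes in $B$. Its expectation is $w_0\|f\|^2_{L^2(B)}$.

**Lemma B.2.** *Fix constants $r_1>0$ and $C_1\geq 1$. Let $\mathcal F$ consist of the functions $\sum_{k=0}^Kf_k(\ell_k'y)$, where each $f_k$ is $C_1$-Lipschitz and $\|\ell_k\|\le C_1$. With high probability, the following hold for all balls $B\subset\mathcal K$ of radius at least $r_1$.*

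*(i) $B$ contains at least $cn$ regular nodes.*

*(ii) If $f\in\mathcal F$ and $|f|\le H$ on $B$, where $1/n\le H\le\log n$, then*

$$\|f\|_{L^2(B/2)}\le C\big(\|f\|_{n,B}+(H^2/n)^{1/3}\big).$$

*(iii) Every slab of width $n^{-1/2}$ contains at most $C\sqrt n$ regular nodes.*

*Proof.* There is a fixed finite family of balls in $\mathcal K$ such that each $B$ satisfies $B/2\subset B'\subset B$ for some member $B'$. Chernoff's inequality for this family gives (i). Within $\mathcal K$, every slab in (iii) lies in one of $n^{O(1)}$ fixed slabs of width $3n^{-1/2}$. Chernoff's inequality for these gives (iii).

For (ii), fix $B'$ and a dyadic $H$, and put $s=(H^2/n)^{1/3}$. The members of $\mathcal F$ bounded by $H$ on $B'$ have an $s$-net in the supremum norm, consisting of such functions, of size at most $e^{C/s}$. To see this, discretize the vectors $\ell_k$, the additive constant, and the univariate Lipschitz functions.

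Suppose a member $f$ of the net has $\|f\|_{L^2(B')}\ge C_2s$. The summands of $\|f\|_{n,B'}^2$ lie in $[0,H^2]$, so

$$\mathbb P\Big(\|f\|^2_{n,B'}\le\tfrac12w_0\|f\|_{L^2(B')}^2\Big)\le\exp(-cC_2^2\,ns^2/H^2)=\exp(-cC_2^2/s).$$

Take $C_2$ large and note that $1/s\ge n^{1/4}$. A union bound over the net, $B'$ and $H$ shows that every net member satisfies $\|f\|_{L^2(B')}\le C(\|f\|_{n,B'}+s)$. Passing to a general $f$ costs $Cs$. ∎

## Appendix C. Rigidity

### C.1 A stable functional equation

We use Whitney's inequality (DeVore and Lorentz, 1993, Chapter 6, Theorem 4.2). For an interval $V$, the $L^2(V)$ distance from $\varphi$ to the affine functions is at most a universal constant times

$$\sup_{s>0}\Big(\int_{\{t:\ t,\,t+2s\in V\}}|\varphi(t+2s)-2\varphi(t+s)+\varphi(t)|^2\,dt\Big)^{1/2}.$$

We also use the fact that the slope of the least-squares affine fit to $\varphi$ is a weighted average of the difference quotients of $\varphi$.

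**Lemma C.1.** *Let $f=\sum_{k=0}^Kf_k(\ell_k'y)\in\mathcal F$. Suppose any $K$ of the $\ell_k$ form a matrix with singular values in $[1/C_1,C_1]$. Let $B=B(y_0,R)$ and $\eta=\|f\|_{L^2(B)}\le1$. Then, with $C$ depending only on $(K,C_1,R)$:*

*(i) each $f_k$ is within $C\eta$ of an affine function in $L^2(V_k)$, where $V_k$ is the interval with center $\ell_k'y_0$ and half-length $R/(4C_1)$;*

*(ii) $|f|\le C\eta^{2/3}$ on $B/(4C_1^2)$.*

*Proof.* By symmetry it suffices to prove (i) for $k=0$. The vectors $u_1,u_2$ in (A.1) have norm at most $C_1$. For $y\in B/2$ and $|s|\le R/(4C_1)$, all four points in (A.1) lie in $B$. So the left side has $L^2(B/2)$ norm at most $4\eta$. The image of Lebesgue measure on $B/2$ under $y\mapsto\ell_0'y$ has a density bounded below on $V_0$. Whitney's inequality gives (i).

The residual $\varphi_k$ from the least-squares affine fit to $f_k$ is $2C_1$-Lipschitz. Therefore, on $V_k$,

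$$\|\varphi_k\|_\infty\le C\big(\|\varphi_k\|_2+\|\varphi_k\|_2^{2/3}\big)\le C\eta^{2/3}.$$

For $y\in B/(4C_1^2)$ we have $\ell_k'y\in V_k$ for all $k$. On this ball $f$ is an affine function plus $\sum_k\varphi_k(\ell_k'y)$. The affine function has $L^2$ norm at most $C\eta$, and hence supremum at most $C\eta$. This gives (ii). ∎

### C.2 Proof of Theorem 3.1

We work on the events of Lemmas B.1 and B.2. The constants $C_1$ and $r_1$ are fixed in Step 1.

*Step 1: $h$ is nearly affine around each $t\in T$.* Write $t=x_0'Py_0$ with $x_0,y_0\in\mathcal X_0$. In the hyperplane $\{x:x'Py_0=t\}$, take a regular simplex with center $x_0$ and circumradius $r/2$. Let $p_0,\dots,p_K$ be its center and its $K$ vertices. Any $K$ of these points are affinely independent, and the hyperplane is at distance at least $c$ from the origin. So any $K$ of the vectors $Pp_k$ form a uniformly well-conditioned matrix. Fix $C_1\ge M_1$ so that the singular values lie in $[1/C_1,C_1]$ even after each $p_k$ is moved by at most $r_1$, for all small $r_1$.

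By (G1), Lemma B.2(i) and Markov's inequality, there is a node $i_k\in S$ with $x_{i_k}\in B(p_k,r_1)$ and

$$\frac1m\sum_{j\in S}\big(Z_{i_kj}-h(\Omega_{i_kj})\big)^2\le Ce^2.$$

The rows $i_0,\dots,i_K$ of $Z$ are linearly dependent. Let $(c_k)$ be a unit vector of coefficients for the dependence, and set

$$f(y)=\sum_{k=0}^Kc_k\,h(x_{i_k}'Py).$$

Then $f\in\mathcal F$, and $\|f\|_{n,B_0}\le Ce$ for $B_0=B(y_0,r)$. In particular $|f|\le C$ on $B_0$, because $f$ is Lipschitz and is small at some point.

We now pass from the sample to the continuum. One use of Lemma B.2(ii) loses too much in dense networks, so we alternate it with Lemma C.1(ii). Let $B_{l+1}=B_l/(8C_1^2)$ and $\eta_l=\|f\|_{L^2(B_l/2)}$, and take $r_1$ smaller than the radius of $B_2$. Since $1/n\le e^2$, the two lemmas give

$$\eta_0\le Ce^{2/3},\qquad \sup_{B_1}|f|\le Ce^{4/9},\qquad \eta_1\le Ce^{26/27},\qquad \sup_{B_2}|f|\le Ce^{52/81},$$

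and finally

$$\eta_2\le C\big(e+e^{266/243}\big)\le Ce.$$

Some $|c_k|$ is at least $(K+1)^{-1/2}$. By Lemma C.1(i) on $B_2/2$, the function $h$ is within $Ce$ of an affine function in $L^2$ on an interval centered at $x_{i_k}'Py_0$. The half-length of this interval is a constant $2\lambda$ that does not depend on $r_1$. For small $r_1$ the interval contains $[t-\lambda,t+\lambda]$.

*Step 2: $h$ is nearly affine on $T$.* Cover $T$ by a bounded number of these intervals, with consecutive centers at most $\lambda$ apart. On each overlap the two affine fits are within $Ce$ in $L^2$, so their coefficients differ by at most $Ce$. Let $\alpha t+\beta$ be the least-squares fit on the first interval, and let $\varphi(t)=h(t)-\alpha t-\beta$. Then $\alpha\in[1/M_1,M_1]$, $\varphi$ is $M_1$-Lipschitz, and $\|\varphi\|_{L^2(T)}\le Ce$.

*Step 3: return to the sample.* Let $J\subset S$ be the set of regular nodes in $B(y_*,r)$. Divide $T$ into intervals with lengths between $n^{-1/2}/2$ and $n^{-1/2}$. On each of them, $\sup\varphi^2$ is at most twice the average of $\varphi^2$ plus $C/n$.

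Fix $i\in S$. By (G2), $\Omega_{ij}\in T$ for all $j\in J$. Since $\|Px_i\|\ge c$, Lemma B.2(iii) shows that each interval contains $\Omega_{ij}$ for at most $C\sqrt n$ indices $j\in J$. Hence $\sum_{j\in J}\varphi(\Omega_{ij})^2\le Cne^2$. Summing over $i$ gives

$$\|Z_{SJ}-\alpha\Omega_{SJ}-\beta\mathbf 1\mathbf 1'\|_F\le Cne.\tag{C.1}$$

Let $X$ have rows $x_i'$ for $i\in S$, and let $X_J$ consist of its rows in $J$. Apply Lemma B.2(i) to $K+1$ small, affinely independent balls inside $B(y_*,r)$. This shows that the smallest singular value of $[X_J,\mathbf 1]$ is at least $c\sqrt n$. So the $(K+1)$-th singular value of

$$\alpha\Omega_{JJ}+\beta\mathbf 1\mathbf 1'=[X_J,\mathbf 1]\operatorname{diag}(\alpha P,\beta)[X_J,\mathbf 1]'$$

is at least $cn\min\{1,|\beta|\}$. Since $Z_{JJ}$ has rank at most $K$ and $e$ is small, (C.1) gives $|\beta|\le Ce$. Thus (C.1) also holds with $\beta=0$.

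*Step 4: completion.* Let $G=X_J(X_J'X_J)^{-1}$, padded with zero rows to an $m\times K$ matrix. Then $\|G\|\le Cn^{-1/2}$ and $\Omega_SG=XP$. By Step 3,

$$\|ZG-\alpha XP\|_F\le C\sqrt n\,e,\qquad \|G'ZG-\alpha P\|\le Ce.$$

So $G'ZG$ is invertible. As $Z$ has rank at most $K$, it follows that $Z=ZG(G'ZG)^{-1}G'Z$. Substituting the two bounds gives $\|Z-\alpha XPX'\|_F\le Cne$. ∎

## Appendix D. Proof of Theorem 3.2

Let $\delta=d^{-1/2}$. Since $g(1)\le C$, we have $n^{-1/2}\le C\delta$. Condition on the positions, the regular nodes and the screening edges, and suppose the conclusions of Lemma B.1 and Theorem 3.1 hold. The edges inside $S$ remain independent, with probabilities of order $d/n$. With high probability $\hat\rho\asymp d/n$.

The entries of $\bar\Omega$ lie in a fixed interval $[c,C]$. Because $S$ contains many pure nodes, $X'X/m$ is well conditioned, and the $K$ nonzero eigenvalues of $\bar\Omega$ have magnitude of order $m$.

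Define $\gamma(t)=g(\|\Omega_S\|_S\,t)/\hat\rho$ on $[c,C]$, and extend it to $\mathbb R$ with slope one. Put

$$F=\gamma(\bar\Omega),\qquad E=Y-F.$$

By Assumption 3, if $M$ is large then $\gamma,\gamma^{-1}\in\mathcal G$, $|\gamma^{-1}(0)|\le M$, and the entries of $\bar\Omega$ and $F$ lie in $[0,M]$. With $W=A_S-\mathbb EA_S$, we have $E=W/\hat\rho-\operatorname{diag}(F)$ and $\|\operatorname{diag}(F)\|_S\le C\delta$. No constant in Sections D.1–D.3 depends on $q$.

### D.1 The noise

We use three standard results.

1. Suppose a symmetric $m\times m$ matrix has independent centered entries bounded by one, and its row sums of variances are at most $\sigma_0^2$. Then its norm exceeds $C\sigma_0+t$ with probability at most $me^{-t^2/C}$ (Bandeira and van Handel, 2016, Corollary 3.12 and Remark 3.13).

2. Let $\varepsilon_l$ be independent signs, and let $\phi_l$ be 1-Lipschitz with $\phi_l(0)=0$. For any bounded set of vectors $t$, $\mathbb E\sup_t|\sum_l\varepsilon_l\phi_l(t_l)|\le2\,\mathbb E\sup_t|\sum_l\varepsilon_lt_l|$ (Ledoux and Talagrand, 1991, Theorem 4.12).

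3. A convex 1-Lipschitz function of independent $[0,1]$-valued variables exceeds its mean by $t$ with probability at most $e^{-t^2/2}$ (Boucheron, Lugosi and Massart, 2013, Theorem 6.10).

**Lemma D.1.** *With high probability, $\|E\|\le Cm\delta$, and*

$$|\langle E,f([Z])\rangle_S|\le C\delta\big(\|Z-\bar\Omega\|_S+\|f([Z])\|_S+\delta\big)$$

*for all symmetric $Z$ of rank at most $K$ with $\|Z\|_S=1$, and all $M$-Lipschitz $f:[0,M]\to[-2M^2,2M^2]$.*

*Proof.* The first claim follows from result 1 and $d\ge\log n$. In the second claim, the diagonal part of $E$ is handled by Cauchy–Schwarz, so it suffices to treat $W/\hat\rho$.

Take a $1/d$-net of the functions $f$ in the supremum norm, of size at most $e^{Cd}$. Replacing $f$ by its nearest net member changes the inner product by at most $d^{-1}\sum_{ij}|W_{ij}|/(m^2\hat\rho)\le C\delta^2$.

Fix a net member $f$ and a dyadic $s\in[\delta,4]$. Let $\Delta$ range over the symmetric matrices of rank at most $2K$ with $\|\Delta\|_S\le s$, and set

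$$\Phi=\sup_\Delta\Big|\sum_{i<j}W_{ij}\big\{f([\bar\Omega+\Delta]_{ij})-f(\bar\Omega_{ij})\big\}\Big|.$$

Let $\varepsilon$ be a symmetric matrix of independent signs. Symmetrization, result 2 applied given $A$, and result 1 give

$$\mathbb E\Phi\le4M\,\mathbb E\sup_\Delta\Big|\sum_{i<j}\varepsilon_{ij}A_{ij}\Delta_{ij}\Big|\le Cms\,\mathbb E\|\varepsilon\circ A_S\|\le Cms\sqrt d.$$

The function $\Phi$ is convex and $Mms$-Lipschitz in the edges. By result 3, for any constant $C_2$ there is a $C$ such that $\Phi\le Cms\sqrt d$ except with probability $e^{-C_2d}$. By Hoeffding's inequality, $|\sum_{i<j}W_{ij}f(\bar\Omega_{ij})|\le Cm\sqrt d\,\|f(\bar\Omega)\|_S$ except with the same probability.

For large $C_2$, a union bound covers all $f$ and $s$. Divide by $m^2\hat\rho\asymp md$, and use $\|f(\bar\Omega)\|_S\le\|f([Z])\|_S+M\|Z-\bar\Omega\|_S$. ∎

### D.2 One iteration

**Lemma D.2.** *There are constants $e_0,c_0>0$ with the following property on the event of Lemma D.1. Let $Z$ be symmetric of rank at most $K$, with $\|Z\|_S=1$ and $e=\|Z-\bar\Omega\|_S\le e_0$. Then the next rescaled iterate is within $(1-c_0)e+C\delta$ of $\bar\Omega$.*

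*Proof.* First, we study the update without noise. Let $\bar f$ minimize $\|F-f([Z])\|_S$ over $\mathcal G$, and put $R=F-\bar f([Z])$. Comparing with $f=\gamma$ gives $\|R\|_S\le Me$.

Let $\psi(t)=t-\gamma^{-1}(\bar f(t))$. We claim that $\bar f+\psi/M\in\mathcal G$. Suppose $\bar f$ has difference quotient $s_1$ between two points. Then $\gamma^{-1}\circ\bar f$ has difference quotient $s_1/s_2$ between them, for some $s_2\in[1/M,M]$. The difference quotient of $\bar f+\psi/M$ is

$$\Big(1-\frac1{Ms_2}\Big)s_1+\frac1{Ms_2}\,s_2,$$

which is a convex combination of $s_1$ and $s_2$. This proves the claim.

Since $\mathcal G$ is convex, the optimality of $\bar f$ gives $\langle R,\psi([Z])\rangle_S\le0$. With $V=\gamma^{-1}(\bar f([Z]))$, it follows that

$$\langle R,\bar\Omega-[Z]\rangle_S\ge\langle R,\bar\Omega-V\rangle_S=\langle\gamma(\bar\Omega)-\gamma(V),\bar\Omega-V\rangle_S\ge\|R\|_S^2/M.$$

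Clipping is the projection onto a convex set containing $\bar\Omega$. Therefore

$$\big\|[Z]+R/M-\bar\Omega\big\|_S^2\le e^2-\|Z-[Z]\|_S^2-\|R\|_S^2/M^2.\tag{D.1}$$

We use rigidity to bound the decrease from below. The function $h=\bar f^{-1}\circ\gamma$ has difference quotients in $[M^{-2},M^2]$, and

$$\|Z-h(\bar\Omega)\|_S\le\|Z-[Z]\|_S+M\|R\|_S\le Ce.$$

If $e_0$ is small, Theorem 3.1 applies and gives $\alpha>0$ with

$$\|Z-\alpha\bar\Omega\|_S\le C\big(\|Z-[Z]\|_S+\|R\|_S+\delta\big).$$

Both $Z$ and $\bar\Omega$ have norm one, so $e\le2\|Z-\alpha\bar\Omega\|_S$. Combining this with (D.1),

$$\big\|[Z]+R/M-\bar\Omega\big\|_S\le(1-c)e+C\delta.\tag{D.2}$$

Next, we compare the two fitted links. Let $f=\hat f-\bar f$, which is $M$-Lipschitz. Since $\mathcal G$ is closed under adding constants, the average entry of $f([Z])$ equals that of $E$, which is at most $M$ in magnitude. So $|f|\le2M^2$ on $[0,M]$. The matrices $\hat f([Z])$ and $\bar f([Z])$ are the projections of $Y$ and $F$ onto the same closed convex set. Hence $\|f([Z])\|_S^2\le\langle E,f([Z])\rangle_S$, and Lemma D.1 gives $\|f([Z])\|_S\le C(\sqrt{\delta e}+\delta)$.

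By (D.2), the argument of $\mathcal T_K$ in (2.2) is therefore $\bar\Omega+N$, where

$$N=N_0+E/M,\qquad \|N_0\|_S\le(1-c)e+C\sqrt{\delta e}+C\delta.$$

Last, we study the truncation. Let $\Gamma$ project onto the discarded eigenvectors of $\bar\Omega+N$. Then

$$\mathcal T_K(\bar\Omega+N)-\bar\Omega=(N-\Gamma N\Gamma)-\Gamma\bar\Omega\Gamma.$$

The map $N\mapsto N-\Gamma N\Gamma$ is an orthogonal projection, and its values have rank at most $2K$. So the first term has $\|\cdot\|_S$-norm at most $\|N_0\|_S+C\delta$. By Weyl's inequality, $\|\Gamma\bar\Omega\|\le2\|N\|\le Cm(e+\delta)$. Writing $\bar\Omega=\bar\Omega\bar\Omega^+\bar\Omega$, where the pseudo-inverse satisfies $\|\bar\Omega^+\|\le C/m$, gives $\|\Gamma\bar\Omega\Gamma\|_S\le C(e+\delta)^2$.

The error before rescaling is thus

$$e'\le(1-c)e+C\sqrt{\delta e}+C\delta+C(e+\delta)^2.$$

Rescaling increases it to at most $e'/\sqrt{1-e'}$. Since $C\sqrt{\delta e}\le ce/4+C'\delta$, the lemma follows for small $e_0$. ∎

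### D.3 The starting point

Divide the bounded set of core positions into at most $q$ cells of diameter $Cq^{-1/K}$. Replace each row of $F$ by the row of a representative of its cell. This gives a matrix $F_q$ of rank at most $q$ with $\|F-F_q\|_S\le Cq^{-1/K}$.

Expanding $\|Y-\mathcal T_q(Y)\|_S^2\le\|Y-F_q\|_S^2$ yields

$$\|\mathcal T_q(Y)-F_q\|_S\le2\|F-F_q\|_S+2\sqrt{2q}\,\|E\|/m.$$

Hence $\|\hat F-F\|_S\le C\epsilon$, where $\epsilon=q^{-1/K}+\sqrt q\,\delta$.

The net member $h$ nearest to $\gamma^{-1}$ has $\|h(\hat F)-\bar\Omega\|_S\le C\epsilon$. So $\hat h(\hat F)$ is within $C\epsilon$ of its rank-$K$ truncation $Z$, and $\|Z-\hat h(\gamma(\bar\Omega))\|_S\le C\epsilon$. By Theorem 3.1, the rescaled starting point is within $C\epsilon$ of $\bar\Omega$. This is at most $e_0$ if $q$ is a large constant and $n$ is large.

Lemma D.2 now applies at every iteration, and the final iterate satisfies $\|Z-\bar\Omega\|_S\le C\delta$.

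### D.4 Vertex hunting

The entries of $\bar\Omega$ lie in $[c,C]$, so its Perron vector satisfies $\xi_1(i)\asymp m^{-1/2}$. The stochastic matrix with entries $\bar\Omega_{ij}\xi_1(j)/(\lambda_1\xi_1(i))$ has all entries at least $c/m$. Thus $|\lambda_2|\le(1-c)\lambda_1$.

Apply the Davis–Kahan theorem to $\xi_1$ and to the range of $\bar\Omega$. With the sign of $\hat\xi_1$ chosen suitably, this range has an orthonormal basis $\Xi=[\xi_1,\dots,\xi_K]$ with $\|\hat\Xi-\Xi\|_F\le C\delta$. Write $\Xi=XB/\sqrt m$, where $B$ and $B^{-1}$ are bounded. Write row $k$ of $B$ as $\beta_k(1,v_k')$. Evaluating $\xi_1$ at a pure node shows that $\beta_k\asymp1$.

As in Lemma 2.1 of Jin, Ke and Luo (2017), the ratios formed from $\Xi$ satisfy

$$r_i=\sum_kw_i(k)v_k,\qquad w_i(k)=\frac{\pi_i(k)\beta_k}{\sum_l\pi_i(l)\beta_l},$$

and the matrix with rows $(1,v_k')$ is well conditioned. For large $M$, clipping leaves each $r_i$ unchanged. At most $Cm\delta^2$ nodes have $\hat\xi_1(i)<\xi_1(i)/2$, and clipping bounds their errors. At the other nodes the ratio is a Lipschitz function of the corresponding row of $\sqrt m\,\hat\Xi$. Hence $m^{-1}\sum_i\|\hat r_i-r_i\|^2\le C\delta^2$. In particular, the averages of $\hat r_i$ and of $r_i$ over any $\lceil m/M\rceil$ nodes differ by at most $C\delta$.

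For large $M$, each community has at least $\lceil m/M\rceil$ pure nodes in $S$. Also, for each $k$ the net contains a direction $u$ with $u'(v_k-v_l)\ge c$ for all $l\ne k$. The average of $u'\hat r_i$ over the top points in this direction is at least its average over any equally many pure nodes, and so at least $u'v_k-C\delta$. The average of $w_i(k)$ over the top points is therefore at least $1-C\delta$.

It follows that the largest volume is at least $1-C\delta$ times the volume of the true simplex. Let row $k$ of the stochastic matrix $\bar W$ be the average of $w_i$ over $N_k$. Then $|\det\bar W|\ge1-C\delta$. By Hadamard's inequality, every row has Euclidean norm at least $1-C\delta$, and hence an entry at least $1-C\delta$. These entries lie in different columns, since otherwise the determinant would be $O(\delta)$.

Relabel the communities so that these entries are on the diagonal. Put $\tilde X=\|\Omega_S\|_S^{-1/2}X$, so that $\bar\Omega=\tilde XP\tilde X'$. Since $1-\pi_i(k)\le C(1-w_i(k))$, we have $Q'\tilde X=D+O(\delta)$ for a diagonal matrix $D$ with entries of order one. Using $\|Q\|\le Cm^{-1/2}$,

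$$Q'ZQ=DPD+O(\delta),\qquad \|ZQ-\tilde XPD\|_F\le C\sqrt m\,\delta.$$

As $P$ has unit diagonal, $\hat D=D+O(\delta)$. Hence $\hat P=P+O(\delta)$ and $\|\hat X-\tilde X\|_F\le C\sqrt m\,\delta$. ∎

## Appendix E. Rates of convergence

### E.1 Proof of Theorem 3.3

Let $J_1$ be the set of regular nodes in $B(y_*,1/M)$. For $M\ge1/r$, (G1) gives $J_1\subset S$. Let $\mathcal E_1$ be the event that the conclusions of Appendix D hold for the first run and $|J_1|\ge cn$. It has probability $1-O(n^{-2})$ and depends only on the nodes and edges within $H_1$. Put $s_0=\|\Omega_S\|_S^{-1/2}$, which is of order one.

First, we bound the discrepancy. Given $J_1$, the points $U_j=M(x_j-y_*)$, $j\in J_1$, are i.i.d. uniform on the unit ball. Let $\zeta$ be the supremum in (2.3) for these points with equal weights. The class of functions in (2.3) is uniformly bounded, and its entropy in the supremum norm at scale $\epsilon$ is at most $C/\epsilon$. Dudley's entropy bound and the bounded differences inequality give $\mathbb E[\zeta^21_{\mathcal E_1}]\le C/n$.

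Take $s$ within $1/n$ of $s_0$. Give weight $1/|J_1|$ to each $j\in J_1$ with $\|z_j\|\le2$, and weight zero to all other nodes. This is feasible for large $q$. By Theorem 3.2, the average of $\|z_j-U_j\|$ over $J_1$ is at most $C\delta$, and every node of $J_1$ that was given weight zero has $\|z_j-U_j\|\ge1$. So this choice, and therefore also the selected one, satisfies

$$\operatorname{disc}(s,\omega)\le C\delta+\zeta.\tag{E.1}$$

Next, fix $i\in H_2$ and let $(s,\omega)$ be the selected pair. Put $z_j^*=M(s_0x_j/s-y_*)$. Since $\omega_j\le q/m$, Theorem 3.2 gives $\sum_j\omega_j\|z_j-z_j^*\|\le C\delta$. With $v=P\pi_i/\|P\pi_i\|$, we can write

$$\pi_i'Px_j=a_0+a_1v'z_j^*,\qquad |a_0|\le C,\quad a_1\asymp1.$$

For $j\in S$, these values lie in a fixed interval $[c,C]$. By Assumption 3, the function $G(t)=g(\theta_it)/g(\theta_i)$ has values and difference quotients of order one on that interval, *whatever the size of $\theta_i$*. Extend $G$ with slope one, and let $f(t)=G(a_0+a_1t)$.

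Condition on all positions and on the edges within $H_1$. By (E.1) and (2.1),

$$\frac{\mathbb Ey_i}{g(\theta_i)}=\sum_j\omega_jz_jf(v'z_j^*)=\kappa_fv+O(\delta+\zeta).$$

Here $\kappa_f\asymp1$, because $f$ has difference quotients of order one. The edges from $i$ to $S$ are conditionally independent, so

$$\frac{\mathbb E\|y_i-\mathbb Ey_i\|^2}{g(\theta_i)^2}\le\frac{C\sum_j\omega_j^2}{g(\theta_i)}\le\frac C{d_i}.$$

Let $t_i=\hat P^{-1}y_i/g(\theta_i)$ and $\kappa=\kappa_f/\|P\pi_i\|\asymp1$. In the labeling of Theorem 3.2, the conditional mean of $\|t_i-\kappa\pi_i\|^2$ is at most $C(\delta^2+\zeta^2+1/d_i)$. Taking the positive part and normalizing gives $\|\hat\pi_i-\pi_i\|_1\le2\|t_i-\kappa\pi_i\|_1/\kappa$. This also holds for the default value when the positive part is zero. Since $(\zeta,\mathcal E_1)$ is independent of $x_i$,

$$\mathbb E\big[\|\hat\pi_i-\pi_i\|^21_{\mathcal E_1}\mid x_i\big]\le C\min\{1,\ 1/d+1/d_i\}.\tag{E.2}$$

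The same bound holds for the second run, on its event $\mathcal E_2$ and in its own labeling.

Last, we align the labels. On $\mathcal E_2$, each set $N_k$ of the second run has at least $cn$ nodes, all with $\theta_i\ge c$. The average of $\pi_i$ over $N_k$ is within $C\delta$ of the correct pure vector. By (E.2) and Markov's inequality, except with probability $C/d$, the total squared error of the first run over $\{i\in H_2:\theta_i\ge c\}$ is at most a small constant times $n$. In that case the labels are matched correctly.

Let $\mathcal E$ be the intersection of this event with $\mathcal E_1\cap\mathcal E_2$. This proves the first claim. The second follows from Jensen's inequality, because the loss is bounded and Assumption 2 gives $err_{n,p}\ge cd^{-p/2}$. ∎

### E.2 Proof of Theorem 3.4

Inside the ball in (c), choose a smaller ball $\mathcal B$ on which the coordinates are in a fixed strict order. Let $\check\pi_i$ be $\hat\pi_i$ rearranged in that order. For every $\pi\in\mathcal B$, this is the permutation of $\hat\pi_i$ closest to $\pi$. Hence

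$$\mathcal L_p\ge\frac1n\sum_i1\{\pi_i\in\mathcal B\}\,\|\check\pi_i-\pi_i\|^p.$$

Fix $i$ and $\theta_i$. Let $u$ be a unit vector whose coordinates sum to zero, and let $\tau=c_1\min\{1,d_i^{-1/2}\}$ for a small constant $c_1$. We compare $\pi_i=\pi$ with $\pi_i=\pi+\tau u$, where both points lie in $\mathcal B$.

Only the edges at node $i$ change their law. Let $p_j$ and $p_j'$ be their probabilities under the two hypotheses. By Assumptions 1 and 3, $|\log(p_j/p_j')|\le C\tau$ and $p_j'\le Cg(\theta_i\theta_j)$. By (a) and (b), the Kullback–Leibler divergence between the two laws of $(A,(x_j)_{j\ne i})$ is at most

$$\sum_{j\ne i}\mathbb E\,\frac{(p_j-p_j')^2}{p_j'(1-p_j')}\le C\tau^2\sum_{j\ne i}\mathbb E[g(\theta_i\theta_j)\mid\theta_i]\le C\tau^2d_i\le Cc_1^2.$$

By Le Cam's two-point inequality, the two conditional risks of $\check\pi_i$ sum to at least $c\tau^p$. Integrate over $\pi\in\mathcal B\cap(\mathcal B-\tau u)$, which has at least half the volume of $\mathcal B$ when $c_1$ is small. By (c),

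$$\mathbb E\big[1\{\pi_i\in\mathcal B\}\,\|\check\pi_i-\pi_i\|^p\ \big|\ \theta_i\big]\ge c\min\{1,d_i^{-p/2}\}.$$

Taking expectations and averaging over $i$ completes the proof. ∎
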